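# Modular Private Inference for Estimating Equations in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In private inference, the required nuisance rate $n^{-\gamma}$ can be $\gamma>1/2$ or $\gamma>1/4$, depending on where the score is bounded. We show that when target and nuisance jointly solve a regular estimating equation, every $\gamma>0$ suffices, whether or not the score is orthogonal. For $p\le\varepsilon^2n^{1-2\gamma}$ parameters, we construct an $(\varepsilon,n^{-A})$-differentially private estimator whose law is within $n^{-A}$ in total variation of $\mathcal N(\theta_*,(V_*+\eta I)/n)$, jointly in all coordinates. Here $\theta_*$ is the population root, $V_*$ is the unknown sandwich covariance, $A$ is arbitrarily large, and $\eta$ is arbitrarily small. The covariance can also be set to a public upper bound. The result covers misspecified logistic regression and two-step audits and, with a public covariance, quantile regression. To our knowledge it is new even without privacy. The main tool is a composition theorem: Gaussian releases of unknown vectors, matrices and tensors can be multiplied and inverted so that the result is again Gaussian, with known covariance, around the correct population value.

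## 1 Introduction

A private test with nuisance parameters is assembled from parts. One step fits the nuisance, a second bounds each record's score, a third adds noise, and the last compares the result with a normal quantile. *The Modularity Trap in Private Inference* (Anonymous, 2026) shows that these parts interact. With nuisance errors of order $n^{-\gamma}$, its clipped residual product needs $\gamma>1/2$. Its Prediction-Bounded Orthogonal Score (PBOS) recovers the usual condition $\gamma>1/4$. This raises two questions. How slow can the nuisance rate be under privacy? Is there an interface under which private steps do compose?

We answer both for nuisances defined by estimating equations, as regression fits are. With $p$ parameters, the fitting error is typically $\sqrt{p/n}$, so $\gamma>1/4$ means $p\ll\sqrt n$. At fixed $\varepsilon$, Theorem 1 allows $p=n^{1-2\gamma}$ for every $\gamma>0$. Up to any polynomial error, the released vector has a normal law that does not depend on the preliminary fit. Any later operation, including clipping, selection and multiple testing, therefore behaves as it does in the Gaussian model.

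Ordinary estimators cannot satisfy this conclusion. Their bias can exceed their standard error once $p\gg\sqrt n$, and removing the bias is not enough. For example, the sample covariance of $n$ standard normal vectors in $\mathbb R^d$ is unbiased and solves an equation meeting our assumptions, with $p\asymp d^2$. Its total variation distance from its normal approximation tends to one when $p\gg n^{2/3}$ (Bubeck et al., 2016).

Our interface asks each step to return a Gaussian vector with known isotropic covariance, centered at a *population* quantity. The difficulty is that passing such a vector through an unknown matrix makes its covariance unknown, and passing it through a nonlinear map destroys normality. Theorem 3 repairs both effects using only noisy matrix–vector products. A Newton-type iteration can then be run on population quantities that are never observed.

## 2 Related work

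For general equations, normality of a fixed contrast of the usual root requires roughly $p\ll\sqrt n$ (Portnoy, 1988; He & Shao, 2000; Cattaneo et al., 2019). Orthogonal scores meet the same boundary through the product-rate condition (Chernozhukov et al., 2018). Bias corrections reach about $p\ll n^{2/3}$ for least squares (Chang et al., 2023) and for general estimating equations (Lin et al., 2024). Higher-order corrections go further for smooth scalar functionals (Robins et al., 2008; Koltchinskii & Li, 2023); Bonhomme et al. (2026) discuss recent work on higher-order orthogonality. We borrow from this literature the use of Taylor expansions on independent subsamples. Those expansions control bias, while our theorem also controls the joint law to every polynomial order.

Private estimators can be asymptotically normal and efficient in fixed dimension (Smith, 2011; Avella-Medina et al., 2023). Kormos & van der Vaart (2026) study rate double robustness with privatized records. For means, fingerprinting gives a squared-error lower bound of order $p^2/(n\varepsilon)^2$ (Cai et al., 2021). This exceeds $p/n$ when $p\gg\varepsilon^2n$, so our dimension condition is within $n^{2\gamma}$ of the range where privacy can be free even for a mean.

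The closest methods simulate a Gaussian with a hidden mean. Rejection kernels do so for specified source families (Brennan et al., 2018; Lou et al., 2024), and Lou et al. (2025) treat nonlinear functions of a scalar Gaussian mean. Chen et al. (2026a,b) use rejection sampling with unbiased estimates to obtain high-accuracy corrections. Our mean release combines Poissonization and moment matching with the covariance correction analyzed by Das et al. (2023). Our composition step uses polynomial matrix square roots (Chow & Saad, 2014) and noise correlated across iterations, which private optimization uses for a different purpose (Kairouz et al., 2021).

## 3 Problem formulation

Records $X_1,\dots,X_n$ are iid from an unknown law $P$. A known measurable score $\psi(x,\theta)\in\mathbb R^p$ is defined for $\theta\in\mathbb R^p$, which stacks target and nuisance coordinates. Write

$$\Psi(\theta)=\mathbb E\psi(X,\theta),\qquad M(\theta)=\mathbb E\,\psi(X,\theta)\psi(X,\theta)^\top .$$

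Let $\Psi(\theta_*)=0$, $H_*=\nabla\Psi(\theta_*)$, and $V_*=H_*^{-1}M(\theta_*)H_*^{-\top}$. No working model is assumed correct, and $V_*$ is the nonparametric efficiency bound. The norm of a tensor is the supremum of its multilinear form over unit vectors.

The following conditions hold for $\|\theta-\theta_*\|\le1/K_0$, all unit vectors $u,v$, and all integers $q\ge1$. The constants $K_0,K_1,\dots$ are known and do not depend on $n$ or $p$.

**Assumption 1** (Regular equation).

1. $\mathbb E|u^\top\psi(X,\theta)|^q\le K_q$.
2. $\Psi$ is smooth, $\|\nabla^q\Psi(\theta)\|\le K_q$, $\|H_*^{-1}\|\le K_0$, and $\|M(\theta)-M(\theta_*)\|\le K_1\|\theta-\theta_*\|$.
3. Either $\nabla\Psi$ is known to be symmetric throughout the ball, or a known matrix function $\dot\psi$ satisfies $\mathbb E\dot\psi(X,\theta)=\nabla\Psi(\theta)$ and $\mathbb E|u^\top\dot\psi(X,\theta)v|^q\le K_q$.

**Assumption 2** (Regular second moment). $M$ is smooth with $\|\nabla^qM(\theta)\|\le K_q$. A known vector function $\chi(X,\theta,u,v)$ has mean $\nabla\{u^\top M(\theta)v\}$ and satisfies the moment bounds in item 1.

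Higher derivatives are required only of population moments. For a differentiable score, the natural choices are $\dot\psi=\nabla\psi$ and $\chi=\nabla\{(u^\top\psi)(v^\top\psi)\}$.

Privacy means $(\varepsilon,\delta)$-differential privacy under replacement of one record. It must hold on every dataset, whether or not the assumptions hold. A *pilot* $\theta_0$ is a public vector or a private estimate from separate records, on which we condition.

## 4 Composition and private inference

We state the result first and then build it in three steps: release a mean, compose releases, and solve the equation.

### 4.1 A normal release of the root

**Theorem 1** (Joint normality at every polynomial pilot rate). *Fix $\gamma\in(0,1/2)$, $A\ge1$, $\eta\in(0,1)$ and the constants $K_q$. For all sufficiently large $n$, all $\varepsilon\in(0,1]$ and all $p\le\varepsilon^2n^{1-2\gamma}$, there are $(\varepsilon,n^{-A})$-private algorithms with the following guarantees whenever $\|\theta_0-\theta_*\|\le n^{-\gamma}$.*

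*(a) Under Assumptions 1 and 2, without knowledge of $V_*$,*

$$d_{\rm TV}\Big(\widehat\theta,\ \mathcal N\big(\theta_*,(V_*+\eta I)/n\big)\Big)\le n^{-A}.\tag{1}$$

*(b) Under Assumption 1, given public $p\times p$ matrices $L,V$ with $\|L\|\le1$ and $LV_*L^\top+\eta I\preceq V\preceq\eta^{-1}I$,*

$$d_{\rm TV}\big(\widehat\theta,\ \mathcal N(L\theta_*,V/n)\big)\le n^{-A}.\tag{2}$$

Each record enters at most one evaluation of $\psi$, $\dot\psi$ or $\chi$. The remaining work is polynomial-time linear algebra and sampling in real arithmetic.

Below, implicit constants are public and depend only on the quantities fixed in Theorem 1. The symbol $\widetilde O$ also hides a fixed power of $\log n$. A probability or distance is *negligible* if it is $\widetilde O(n^{-A-1})$. Set

$$a=\gamma/8,\quad r=n^{-4a},\quad m=\lfloor n^{1-2a}\rfloor,\quad \sigma_1=n^{-1/2+2a},\quad\sigma_2=\sigma_1/r .$$

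Here $r$ bounds the pilot error and $m$ is the size of an auxiliary block. The two noise levels satisfy

$$\sigma_2\sqrt p\le n^{-2a},\qquad r\sigma_1=r^2\sigma_2=n^{-1/2-2a}.\tag{3}$$

### 4.2 Access to the records

All access to the data passes through one mechanism. Its setting $\beta=0$ gives known isotropic noise. Its setting $\beta=1$ nearly retains the unknown sampling covariance.

**Proposition 2** (Mean release). *Fix $\nu\in(0,1/2)$, $\beta\in\{0,1\}$ and constants $K'_q$. For large $n$ and $m\le k\le n$, there is a mechanism on $k$ records that is $(\varepsilon,n^{-A})$-private for every query $F$ from records to $\mathbb R^p$. If $\mathbb E|u^\top F(X)|^q\le K'_q$ for all unit $u$ and all $q$, its output is within negligible distance of*

$$\mathcal N\Big(\mathbb EF,\ \frac{\beta(1+\nu)\mathbb EFF^\top+cI}{k}\Big),\qquad c=(1+\nu)^2\{\nu+6K_2'(1-\beta+\nu)\}.$$

*Proof sketch.* Use a Poisson number of records. Each adds $\xi_iF_i$ to a sum and removes $v_iF_iF_i^\top$ from the covariance of the privacy noise. The random pair $(\xi_i,v_i)$ cancels all unwanted cumulants up to a prescribed order. Appendix B gives the construction. □

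### 4.3 Gaussian releases compose

Let $\sigma\in\{\sigma_1,\sigma_2\}$, and let $T$ be a tensor of fixed order and norm $O(1)$, which may depend on $P$ and $\theta_0$. Call $T$ *$\sigma$-releasable* if there are a public $\tau$ with $\sigma\le\tau=\widetilde O(\sigma)$ and a procedure with the following property. Given any slot to leave open, and vectors of norm at most one for the other slots, it returns a vector within negligible distance of

$$\mathcal N\big(T[u_1,\dots,\,\cdot\,,\dots,u_j],\ \tau^2I\big).$$

It may access records only through $\widetilde O(1)$ calls to Proposition 2, on fresh blocks of size $m$. All bounds are uniform in $P$, $\theta_0$ and the inputs. A releasable vector takes no inputs. A releasable matrix $B$ supports both $u\mapsto Bu$ and $u\mapsto B^\top u$.

**Theorem 3** (Composition). *The $\sigma$-releasable tensors are closed under:*

1. *contraction of a tensor of order at least two with a vector;*
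2. *multiplication of matrices;*
3. *$B\mapsto B^{-1}$, if $\|B^{-1}\|=O(1)$;*
4. *$D\mapsto D^{1/2}$, if $D$ is positive definite and $\|D^{-1}\|=O(1)$.*

*Proof sketch.* Evaluate a polynomial in a symmetric matrix $E$ by Horner's rule with noisy products. The result is Gaussian with covariance $\tau^2g(E)$, where $g$ is a known polynomial although $E$ is unknown. Inject one further Gaussian vector at every stage, weighted by the coefficients of $\sqrt{\kappa^2-g}$. The recursion then supplies the missing covariance $\tau^2\{\kappa^2I-g(E)\}$. A multilinear map is handled one slot at a time. Appendix C contains the details. □

### 4.4 From a pilot to the root

*Proof sketch of Theorem 1.* Finite differences make the derivatives of $\Psi$ at $\theta_0$ releasable. Theorem 3 then makes every iterate of a population Newton-type recursion releasable. With $H=\nabla\Psi(\theta_0)$, split $\theta_*-\theta_0$ into the linear term $-H^{-1}\Psi(\theta_0)$ and a remainder of order $r^2$. Nearly all records are spent on $\Psi(\theta_0)$. By (3), applying $H^{-1}$ and releasing the remainder add only $o(n^{-1/2})$ noise per coordinate. A releasable square root completes the covariance to the prescribed matrix. Appendix D carries out these steps. □

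### 4.5 Private pilots and calibrated intervals

For strongly convex problems, no outside pilot is needed. For a scalar contrast, no outside variance bound is needed.

**Proposition 4** (Private pilot). *Suppose $\theta_*$ lies in a known closed convex set of diameter $O(1)$. Suppose that on this set item 1 of Assumption 1 holds and $\nabla\Psi$ is symmetric with $K_0^{-1}I\preceq\nabla\Psi\preceq K_1I$. Then Theorem 1 holds without a supplied pilot.*

**Corollary 5** (Studentized contrast). *In the setting of Theorem 1, under Assumption 1, fix a unit vector $u$. An $(\varepsilon,n^{-A})$-private algorithm returns $(T,\widehat v)$ such that*

$$d_{\rm TV}\Big(\sqrt{n/\widehat v}\,(T-u^\top\theta_*),\ \mathcal N(0,1)\Big)\le n^{-A},$$

*and $\widehat v\le u^\top V_*u+3\eta$ with probability at least $1-n^{-A}$.*

The resulting Wald interval has nearly efficient length and coverage error at most $n^{-A}$, including for lattice-valued data. Appendix E proves both statements.

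## 5 Consequences for audits and regression

### 5.1 Either placement of the bound

Consider the audit of Anonymous (2026), with binary label $Y$, representation score $Z$ and context features $W\in\mathbb R^d$. Let $\Lambda$ be the logistic function, $\pi=\Lambda(W^\top\omega_1)$, and $\zeta=Z-W^\top\omega_2$. Let $b$ be a fixed bounded function with bounded derivatives of all orders, such as $\tanh$. The two placements are

$$S=b\{(Y-\pi)\zeta\}\qquad\text{and}\qquad S=(Y-\pi)\,b(\zeta).$$

Stack the fits and the audit moment as $\theta=(\omega_1,\omega_2,\phi)$ with

$$\psi=\big(W(\pi-Y),\ -W\zeta,\ \phi-S\big).\tag{4}$$

**Corollary 6** (Audits with many context features). *Suppose $\mathbb E|u^\top W|^q+\mathbb E|Z|^q\le K_q$ for all unit $u$ and all $q$, and $\mathbb EWW^\top\succeq K_0^{-1}I$. Suppose the population logistic coefficient exists and has norm at most $K_0$, and $2d+1\le\varepsilon^2n^{1-2\gamma}$. For either placement and all large $n$, there is an $(\varepsilon,n^{-A})$-private test of $\phi_*=0$ whose null rejection probability is within $n^{-A}$ of its nominal level.*

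If $\mathbb E[Y\mid Z,W]$ is logistic in $W$ alone, the second placement has $\phi_*=0$, with no need to center the bounded residual. For the first placement, whether the scientific null gives $\phi_*=0$ remains a property of the score. In both cases estimation error imposes no product-rate condition, and calibration needs no knowledge of the null label probabilities.

### 5.2 Nonsmooth scores

Hard clipping is covered whenever the population moments are smooth. This includes the finite-support example of Anonymous (2026), where the clipped score is polynomial near the true nuisance values.

For quantile regression at level $t$, take $\psi=W(\mathbf 1\{Z\le W^\top\theta\}-t)$. If $F_W$ is the conditional distribution function of $Z$, then

$$\Psi(\theta)=\mathbb E\,W\{F_W(W^\top\theta)-t\},\qquad M(\theta)=\mathbb E\,WW^\top\{t^2+(1-2t)F_W(W^\top\theta)\}.$$

The Jacobian is symmetric. Assumption 1 therefore holds when $W$ has the moments above, each derivative of $F_W$ is uniformly bounded, and $H_*$ is bounded below. Theorem 1(b) and Corollary 5 apply although the score is discontinuous.

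## 6 Discussion

The impossibility theorem of Anonymous (2026) concerns a scalar map applied to each score at a frozen nuisance fit. Our construction avoids it by using the nuisance equations on fresh records and by requiring each step to return a Gaussian centered at a population value. The placement of a bound then affects the estimand and its variance, but not the validity of normal calibration.

The result has limits. It removes estimation error within the working models, not their approximation error, and it does not cover black-box nuisance functions. Dimension-free moments exclude highly localized bases. The hidden powers of $\log n$ grow quickly with $A/\gamma$, so the theorem establishes what is achievable and is not a practical procedure. We report no experiments and do not analyze finite-precision sampling.

---

Appendix A collects Gaussian estimates and the privacy accounting. Appendices B and C establish the mean release and its composition rules. Appendix D assembles the estimator, and Appendix E treats pilots, intervals and audits. Throughout, $n$ is sufficiently large.

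## A Gaussian estimates and privacy

### A.1 Norms, distances and couplings

A centered Gaussian vector $G$ of dimension at most $2p$ and covariance at most $\tau^2I$ satisfies

$$\mathbb P\{\|G\|>\tau(\sqrt{2p}+\log n)\}\le e^{-(\log n)^2/2}.\tag{A.1}$$

For $C,C'\succeq sI$, Pinsker's inequality and the Gaussian relative entropy formula give

$$d_{\rm TV}\big(\mathcal N(\mu,C),\mathcal N(\mu',C')\big)\le\|\mu-\mu'\|/\sqrt s+2\|C-C'\|_F/s.\tag{A.2}$$

We repeatedly replace releases by their ideal Gaussian laws. Suppose that each of $\widetilde O(1)$ calls, given the past, is within negligible distance of its ideal law whenever its input obeys a norm bound. Suppose also that the ideal run violates these bounds with negligible probability. Successive maximal couplings then show that the two runs are within negligible distance. In the actual algorithm, an input that violates its bound is replaced by zero.

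### A.2 Privacy with a data-dependent covariance

**Lemma A.1** (Gaussian comparison). *Let $P_i=\mathcal N(\mu_i,C_i)$ with $C_i\succeq sI$, $\|\mu_1-\mu_2\|\le\rho$ and $\|C_1-C_2\|_F\le\varphi\le s/2$. For $t\ge1$ and every event $\mathcal E$,*

$$P_1(\mathcal E)\le e^{h}P_2(\mathcal E)+2e^{-t},\qquad h=\rho\sqrt{3t/s}+\rho^2/(2s)+3t\varphi/s .$$

*Proof.* Put $\Delta=\mu_1-\mu_2$ and $D=C_1^{1/2}C_2^{-1}C_1^{1/2}-I$. The eigenvalues of $D$ are those of $C_2^{-1/2}(C_1-C_2)C_2^{-1/2}$, so $\|D\|_F\le\varphi/s\le1/2$. At $\mu_1+C_1^{1/2}G$, with $G$ standard normal, the log likelihood ratio is

$$\tfrac12(G^\top DG-\operatorname{tr}D)+\tfrac12\{\operatorname{tr}D-\log\det(I+D)\}+\Delta^\top C_2^{-1}C_1^{1/2}G+\tfrac12\Delta^\top C_2^{-1}\Delta .$$

Use $x-\log(1+x)\le x^2$ for $|x|\le1/2$. It bounds the second term by $\varphi/(4s)$. For $D\neq0$ it also gives

$$\mathbb E\exp\{(G^\top DG-\operatorname{tr}D)/(4\|D\|_F)\}\le e^{1/8}.$$

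Hence the first term exceeds $2(t+1/8)\varphi/s$ with probability at most $e^{-t}$. The third term is Gaussian with variance at most $3\rho^2/(2s)$, so it exceeds $\rho\sqrt{3t/s}$ with probability at most $e^{-t}$. The fourth is at most $\rho^2/(2s)$. The log likelihood ratio therefore exceeds $h$ with $P_1$-probability at most $2e^{-t}$. □

### A.3 Disjoint blocks

Our algorithms make a predetermined number of calls to Proposition 2, on disjoint blocks of predetermined positions. Each query depends only on public inputs, internal randomness and earlier outputs.

A record replacement changes one block. The transcript before that block has the same law under both datasets. Given this transcript, the block's output is private, and all later steps are post-processing. The whole algorithm is thus $(\varepsilon,n^{-A})$-private.

## B Proofs for the mean release

### B.1 The multipliers

**Lemma B.1** (Moment matching). *For every integer $J\ge2$, $\nu\in(0,1/2)$ and $\beta\in\{0,1\}$, there is a finitely supported pair $(\xi,v)$ with $v\ge0$, $\mathbb Ev\le1-\beta+\nu$, and*

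$$\mathbb E\,e^{z\xi-vz^2/2}=1+z+\beta z^2/2+O(z^{J+1})\qquad(z\to0).\tag{B.1}$$

*Proof.* Let $g_0(z)=e^{z-(1-\beta)z^2/2}$ and $g_1(z)=1+z+\beta z^2/2-g_0(z)$. Then $g_1(z)=O(z^3)$. For $\ell>1$, we seek a random variable $U$ with

$$\mathbb Ee^{zU}=e^{z^2/2}\big\{g_0(z/\sqrt\ell)+(\ell/\nu)\,g_1(z/\sqrt\ell)\big\}+O(z^{J+1}).$$

As $\ell\to\infty$, the Taylor coefficients of the braces tend to those of the constant $1$. The required moments of orders $0,\dots,J$ therefore tend to standard normal moments.

Gauss–Hermite quadrature with $J+1$ nodes matches those normal moments with strictly positive weights. On these fixed nodes, the weights depend continuously on the moments through an invertible Vandermonde system. Thus $U$ exists for a large fixed $\ell$.

Take $(\xi,v)=(\sqrt\ell\,U,\ell)$ with probability $\nu/\ell$, and $(1,1-\beta)$ otherwise. The transform is $g_0+g_1+O(z^{J+1})$, and the bound on $\mathbb Ev$ follows. □

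### B.2 Proof of Proposition 2

**Mechanism.** Choose $J\ge2$ with $6a(J+1)\ge A+2$, and draw iid multipliers from Lemma B.1. Set

$$R=\sqrt p\,n^a,\quad\lambda=k/(1+\nu),\quad s=\nu k,\quad s'=6K_2'(1-\beta+\nu)k .$$

Then $R/\sqrt s=O(\varepsilon n^{-6a})$. Let $F_i=F(X_i)\mathbf 1\{\|F(X_i)\|\le R\}$ and draw $N\sim\operatorname{Poisson}(\lambda)$. Release $T/\lambda$, where conditionally

$$T\sim\mathcal N\Big(\sum_{i\le N\wedge k}\xi_iF_i,\ \ sI+\Big[s'I-\sum_{i\le N\wedge k}v_iF_iF_i^\top\Big]_+\Big).$$

Here $[\,\cdot\,]_+$ is the projection onto the positive semidefinite cone.

**Privacy.** Condition on $N$ and the bounded multipliers. A replacement changes the mean by $O(R)$. The projection is nonexpansive in Frobenius norm, so the covariance changes by $O(R^2)$ in that norm. Lemma A.1 with $t=\log(2n^A)$ gives $h=\widetilde O(\varepsilon n^{-6a})\le\varepsilon$. Averaging over the conditioned variables preserves the guarantee.

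**Truncation.** Minkowski's inequality gives $\mathbb E\|F\|^q\le K'_qp^{q/2}$ for $q\ge2$. Hence, for $j=1,2$,

$$\mathbb E\|F\|^j\mathbf 1\{\|F\|>R\}\le K_q'\,p^{j/2}n^{-a(q-j)}.$$

For large $q$ this is below any prescribed inverse power of $n$. By (A.2), it suffices to prove the claim with $\mu=\mathbb EF_1$ and $\Omega=\mathbb EF_1F_1^\top$ in place of the untruncated moments.

**One record.** Fix a measurable $f:\mathbb R^p\to[0,1]$ and put $\Gamma(x,C)=\mathbb Ef(x+C^{1/2}G)$, with $G$ standard normal. Let $C\succeq sI$, $\|y\|\le R$ and $\partial=y^\top\nabla_x$. Consider

$$t\longmapsto\Gamma(x+t\xi y,\ C-t^2vyy^\top),\qquad 0\le t\le1 .$$

Its covariance argument stays above $sI/2$. Along this path, the Hermite formula for Gaussian derivatives gives $|\partial^i\Gamma|\le\sqrt{i!}\,(2R^2/s)^{i/2}$.

By the heat equation, the derivative in $t$ is $(\xi\partial-tv\partial^2)\Gamma$. The $j$th Taylor coefficient at zero is therefore $\partial^j\Gamma$ times the coefficient of $z^j$ in $e^{z\xi-vz^2/2}$. The derivative of order $J+1$ is a bounded combination of $\partial^i\Gamma$ with $J+1\le i\le2J+2$. Taylor's theorem and (B.1) yield

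$$\mathbb E\,\Gamma(x+\xi y,C-vyy^\top)=\big(1+\partial+\tfrac\beta2\partial^2\big)\Gamma(x,C)+O(n^{-A-2}).\tag{B.2}$$

**All records.** Let $N_t$ be a rate-one Poisson process with $N=N_\lambda$, and extend the iid marks $(F_i,\xi_i,v_i)$ beyond $i=k$. Define

$$S_t=\sum_{i\le N_t}\xi_iF_i,\qquad C_t=(s+s')I-\sum_{i\le N_t}v_iF_iF_i^\top .$$

Let $t_*$ be the first time that $C_t\succeq sI$ fails. Each jump of $C_t$ has norm $O(R^2)\le s/2$, so the process

$$U_t=\Gamma\big(S_t+(\lambda-t)\mu,\ C_t+\beta(\lambda-t)\Omega\big)\in[0,1]$$

is defined through time $\lambda\wedge t_*$.

Between jumps, its derivative is $-\mu^\top\nabla\Gamma-\frac\beta2\operatorname{tr}(\Omega\nabla^2\Gamma)$. Averaging (B.2) over $y=F_1$ shows that the expected jump cancels this derivative up to $O(n^{-A-2})$. Dynkin's formula gives

$$|\mathbb EU_{\lambda\wedge t_*}-U_0|=O(n^{-A-1}).$$

Consider the event that $N\le k$ and $\sum_{i\le k}v_iF_iF_i^\top\preceq s'I$. On it, $t_*>\lambda$ and $U_\lambda$ is the conditional expectation of $f(T)$. The first condition fails with probability $e^{-\Omega(k)}$.

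For the second, we use the following consequence of the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $p\times p$ matrices have norms at most $b_0$, and their expected sum has norm at most $s'/6$, then their sum has norm above $s'$ with probability at most $p2^{-s'/b_0}$. Here $b_0=O(R^2)$, so $s'/b_0$ is at least a constant times $n^{12a}$.

Thus $|\mathbb Ef(T)-U_0|$ is negligible, uniformly in $f$. The value $U_0$ is the expectation of $f$ under $\mathcal N(\lambda\mu,\beta\lambda\Omega+(s+s')I)$. Dividing $T$ by $\lambda$ proves the proposition. □

## C Proofs for composition

### C.1 Elementary rules

The following rules come directly from the definition.

- Known tensors of bounded norm are releasable.
- Transposes and fixed-length linear combinations with known bounded coefficients preserve releasability.
- Adding independent noise raises $\tau$ to any larger public level. In particular, $\sigma_1$-releasable tensors are $\sigma_2$-releasable.
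- An input with public norm bound $b_0$ is handled by rescaling, with noise $b_0\tau$.
- By (A.2), changing a tensor by $O(n^{-A-2})$ in norm preserves releasability.

Every invocation uses fresh records and fresh randomness, including invocations nested inside other procedures.

### C.2 Completing an unknown covariance

**Lemma C.1** (Power series). *Let $E$ be a $\sigma$-releasable symmetric matrix of dimension at most $2p$, with $\|E\|\le\rho$ for a fixed $\rho<1$. Let $x$ be a $\sigma$-releasable vector. If $h(t)=\sum_{j\ge0}h_jt^j$ has known real coefficients with $|h_j|\le1$, then $h(E)x$ is $\sigma$-releasable.*

*Proof.* Let $b_0\ge1+\|x\|/(1-\rho)$ be a public constant. Choose a common noise level $\tau=\widetilde O(\sigma)$, with $\tau\ge\sigma$, for releases of $x$ and of $Ez$ with $\|z\|\le b_0$.

Put $J=\lceil(\log n)^2\rceil$, and let the subscript $\le J$ denote truncation of a series at degree $J$. Define

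$$g(t)=h_{\le J}(t)^2+\sum_{j=0}^{J-1}t^{2j},\qquad\kappa^2=2\{(J+1)^2+J\},$$

$$f(t)=\kappa\sum_{i\ge0}\binom{1/2}{i}\Big(-\frac{g(t)}{\kappa^2}\Big)^i=\sum_{j\ge0}f_jt^j .$$

The sum of absolute coefficients is a submultiplicative norm on power series. For $g$ it is at most $\kappa^2/2$. Since $\sum_i|\binom{1/2}{i}|=2$, we obtain

$$\sum_j|f_j|\le2\kappa,\qquad f(t)^2+g(t)=\kappa^2\quad(|t|\le1).\tag{C.1}$$

Obtain one release $\widehat x$ of $x$, and draw one independent $G\sim\mathcal N(0,\tau^2I)$. Set $z_J=h_J\widehat x+f_JG$. For $j=J-1,\dots,0$, set

$$z_j=(\text{a fresh release of }Ez_{j+1})+h_j\widehat x+f_jG .$$

Return $z_0$.

In the ideal run, the release at stage $j$ is $Ez_{j+1}+G_j$. The vectors $G_j$ are iid $\mathcal N(0,\tau^2I)$ and independent of $(\widehat x,G)$. Therefore

$$z_j=\sum_{i=j}^JE^{i-j}(h_i\widehat x+f_iG)+\sum_{i=j}^{J-1}E^{i-j}G_i .$$

Each $z_j$ is Gaussian, with mean of norm at most $\|x\|/(1-\rho)$ and covariance of norm $\widetilde O(\sigma^2)$. By (3) and (A.1), all inputs have norm at most $b_0$ except with negligible probability. The coupling of Appendix A.1 applies.

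The ideal output has mean $h_{\le J}(E)x=h(E)x+O(\rho^J)$. Because $E$ is symmetric, its covariance is

$$\tau^2\{g(E)+f_{\le J}(E)^2\}.$$

By (C.1), this differs from $\tau^2\kappa^2I$ by at most $8\tau^2\kappa^2\rho^J$ in operator norm. Since $\rho^J$ is smaller than every inverse power of $n$, (A.2) puts the output within negligible distance of $\mathcal N(h(E)x,\tau^2\kappa^2I)$. The procedure makes $J+1$ invocations, and $\tau\kappa=\widetilde O(\sigma)$. □

### C.3 Proof of Theorem 3

**Contraction.** First let $B$ be a releasable matrix with public norm bound $b_0$, and let $x$ be a releasable vector. Apply Lemma C.1 with $h(t)=t$ to

$$E=\frac1{2b_0}\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0\\x\end{pmatrix}.$$

A product with $E$ is released by two independent calls for $B$. The first half of the output, multiplied by $2b_0$, releases $Bx$.

For a tensor $T$ of higher order, choose the slot to contract with $x$ and any other slot to leave open. Inserting the given inputs in the remaining slots leaves a matrix. It is releasable in both directions because $T$ permits any slot to be open. Apply the matrix case. The noise level depends only on public bounds, so the contracted tensor is releasable uniformly in its inputs.

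**Products.** For a given $u$ with $\|u\|\le1$, the vector $B_2u$ is releasable. Contraction releases $B_1B_2u$. The same argument releases $B_2^\top B_1^\top u$.

**Inverses and square roots.** Suppose $c_0I\preceq D\preceq c_1I$ for public positive constants. Then $E=I-D/c_1$ has norm at most $1-c_0/c_1<1$. The series $(1-t)^{-1}$ and $(1-t)^{1/2}$ have coefficients bounded by one. Lemma C.1, with $x$ the given input, releases $D^{-1}$ and $D^{1/2}$. For a general matrix, use $B^{-1}=(B^\top B)^{-1}B^\top$. □

We apply these rules a bounded number of times. The number of blocks, the noise level and the error thus each grow by at most a fixed power of $\log n$.

## D Proof of the main theorem

The proof uses only $\|\theta_0-\theta_*\|\le r$. Fix an integer $Q\ge2$ with $r^Q\le n^{-A-2}$. Write $T_j=\nabla^j\Psi(\theta_0)$ and $M_j=\nabla^jM(\theta_0)$.

### D.1 Releasing derivatives

**Lemma D.1** (Derivatives at the pilot). *Under Assumption 1, $T_0,\dots,T_{Q+1}$ and $M_0$ are $\sigma_1$-releasable. If Assumption 2 also holds, so are $M_1,\dots,M_Q$.*

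*Proof.* Fill all but one slot of one of these tensors. The result is a mixed directional derivative at $\theta_0$, of order $i\le Q+1$, of a vector field $\Phi$ in this table.

| Open slot | Field $\Phi(\theta)$ | Query with mean $\Phi(\theta)$ |
|---|---|---|
| output of $\Psi$ | $\Psi(\theta)$ | $\psi$ |
| derivative of $\Psi$ | $\nabla\Psi(\theta)^\top u$ | $\dot\psi^\top u$ |
| output of $M$ | $M(\theta)u$ | $\psi\,(\psi^\top u)$ |
| derivative of $M$ | $\nabla\{u^\top M(\theta)v\}$ | $\chi$ |

If $\nabla\Psi$ is symmetric, each $T_j$ is symmetric in all slots, and the first row replaces the second. Every query has dimension-free directional moments; for the third row this follows from Cauchy–Schwarz. Proposition 2 with $\beta=0$ therefore releases $\Phi(\theta)$, for $\theta$ near $\theta_0$, with public isotropic noise of order $m^{-1/2}$. This settles $i=0$.

For $i\ge1$, put $h=n^{-a/(Q+1)}$. Choose weights $c_0,\dots,c_J$ with $\sum_lc_ll^j=\mathbf 1\{j=1\}$ for $0\le j\le J$. Taylor expansion to total degree $J$ gives

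$$h^{-i}\sum_{l_1,\dots,l_i}c_{l_1}\cdots c_{l_i}\,\Phi\Big(\theta_0+h\sum_{t=1}^il_tu_t\Big)=\nabla^i\Phi(\theta_0)[u_1,\dots,u_i]+O(h^{J+1-i}).$$

A large fixed $J$ makes the error $O(n^{-A-2})$. Release each value of $\Phi$ on its own block. The linear combination has isotropic noise $O(h^{-i}m^{-1/2})=O(\sigma_1)$. □

### D.2 Releasing the pilot error

Put $H=T_1$ and $x_*=(\theta_*-\theta_0)/r$, so that $\|x_*\|\le1$. Since $\|H-H_*\|=O(r)$, we have $\|H^{-1}\|\le2K_0$. Also $\|T_0\|\le K_1r$, so $T_0/r$ is $\sigma_2$-releasable. Define

$$\mathcal R(x)=\sum_{j=2}^Q\frac{r^{j-2}}{j!}\,T_j[x,\dots,x].$$

Taylor expansion of $\Psi(\theta_*)=0$ yields

$$rx_*=-H^{-1}T_0-r^2H^{-1}\mathcal R(x_*)+O(r^{Q+1}).\tag{D.1}$$

Consider the deterministic population iteration

$$x_0=0,\qquad x_{i+1}=-H^{-1}\{T_0/r+r\mathcal R(x_i)\}.$$

The map $\mathcal R$ has Lipschitz constant $O(1)$ on the ball of radius two. By (D.1) and induction, the iterates stay in that ball and

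$$\|x_{i+1}-x_*\|\le O(r)\|x_i-x_*\|+O(r^Q).$$

Hence $\|x_Q-x_*\|=O(r^Q)=O(n^{-A-2})$.

Each $x_{i+1}$ is obtained from $x_i$ by boundedly many operations of Theorem 3 and Appendix C.1. Thus $x_Q$, and with it $x_*$, is $\sigma_2$-releasable. Two consequences follow:

- $H^{-1}\mathcal R(x_*)$ is $\sigma_2$-releasable;
- $\Delta=\theta_*-\theta_0=rx_*$ is $\sigma_1$-releasable.

Under Assumption 2, Taylor's theorem also gives

$$H_*=\sum_{j=0}^Q\frac{T_{j+1}[\Delta^{\otimes j}]}{j!}+O(r^{Q+1}),\qquad M(\theta_*)=\sum_{j=0}^Q\frac{M_j[\Delta^{\otimes j}]}{j!}+O(r^{Q+1}),$$

with contractions in derivative slots. Both matrices are $\sigma_1$-releasable, and Theorem 3 shows that $V_*$ is as well.

### D.3 Assembling the estimator

For part (a), take $L=I$ and $V=V_*+\eta I$. For part (b), use the public matrices. In both cases $V$ is $\sigma_1$-releasable and $V\succeq LV_*L^\top+\eta I$. Put $B=LH^{-1}$, which is also $\sigma_1$-releasable. We describe four independent terms through their ideal laws.

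**Linear term.** Apply Proposition 2 with $\beta=1$ and a constant $\nu$, chosen below, to $\psi(\cdot,\theta_0)$ on $k=\lceil(1-\nu)n\rceil$ records. This gives

$$\widehat T_0\sim\mathcal N(T_0,\Sigma/n),\qquad\Sigma=\frac nk\{(1+\nu)M_0+cI\}.$$

The matrix $\Sigma$ is $\sigma_1$-releasable, and $\|\Sigma-M_0\|\le C\nu$ with $C$ depending only on $K_2$. By (A.1), $\|\widehat T_0\|\le(K_1+1)r$ except with negligible probability. Use $\widehat T_0$ as an input to the procedure for $-B$, with this norm bound. Unconditionally, the result is

$$U_1\sim\mathcal N\big(-BT_0,\ B\Sigma B^\top/n+\tau_1^2I\big),\qquad\tau_1=\widetilde O(r\sigma_1).$$

**Nonlinear term.** Release $B\mathcal R(x_*)$ and multiply by $-r^2$. This gives

$$U_2\sim\mathcal N\big(-r^2B\mathcal R(x_*),\ \tau_2^2I\big),\qquad\tau_2=\widetilde O(r^2\sigma_2).$$

**Covariance completion.** We have $\|B\Sigma B^\top-LV_*L^\top\|\le C'(\nu+r)$, with $C'$ independent of $\nu$. Fix $\nu$ so that this is at most $\eta/2$ for large $n$. Then

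$$D=V-B\Sigma B^\top-\tfrac\eta4I\succeq\tfrac\eta4I .$$

By Theorem 3, $D^{1/2}$ is $\sigma_1$-releasable. Draw $G\sim\mathcal N(0,I/n)$, whose norm is at most $r$ except with negligible probability. Use it as an input to the procedure for $D^{1/2}$. The result is

$$U_3\sim\mathcal N(0,\ D/n+\tau_3^2I),\qquad\tau_3=\widetilde O(r\sigma_1).$$

**Isotropic remainder.** The numbers $\tau_1,\tau_2,\tau_3$ are public, and they are $o(n^{-1/2})$ by (3). We may therefore draw

$$U_4\sim\mathcal N\Big(0,\ \Big\{\frac\eta{4n}-\tau_1^2-\tau_2^2-\tau_3^2\Big\}I\Big).$$

Return $\widehat\theta=L\theta_0+U_1+U_2+U_3+U_4$.

In the ideal run, this vector is Gaussian with covariance exactly $V/n$. By (D.1), its mean is $L\theta_*+O(r^{Q+1})$. Inequality (A.2) and the coupling of Appendix A.1 put the actual output within negligible distance of $\mathcal N(L\theta_*,V/n)$. For large $n$, this distance is at most $n^{-A}$.

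The algorithm uses $k+\widetilde O(m)=(1-\nu)n+o(n)$ records, and it is private by Appendix A.3. This proves Theorem 1. □

## E Pilots, intervals and audits

Appendix D leaves a constant fraction of the records unused. The preliminary steps below use $o(n)$ of them through Proposition 2, so the privacy guarantee is unchanged.

### E.1 Proof of Proposition 4

On the given convex set, $\theta\mapsto\theta-\Psi(\theta)/K_1$ has Lipschitz constant at most $1-1/(K_0K_1)$ and fixes $\theta_*$. Projection onto the set is nonexpansive.

Run $\lceil(\log n)^2\rceil$ projected steps. At each step, replace $\Psi(\theta)$ by a release with $\beta=0$ on a fresh block of size $m$. Except with negligible probability, every error has norm

$$O\big((\sqrt p+\log n)/\sqrt m\big)=O(n^{-7a}\log n).$$

Summing the geometric recursion puts the final iterate within $O(n^{-7a}\log n)=o(r)$ of $\theta_*$. Conditional on this iterate, Appendix D applies to the remaining records. □

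### E.2 Proof of Corollary 5

Decrease $\eta$ if necessary so that $K_0^2K_2+3\eta\le1/\eta$. The vector $H^{-1}M_0H^{-\top}u$ is $\sigma_1$-releasable. Release it once and take its inner product with $u$. Except with negligible probability, the result $\widehat v_0$ is within $O(r)+\widetilde O(\sigma_1)\le\eta$ of $u^\top V_*u$.

Let $\widehat v$ be $\widehat v_0+2\eta$ truncated to $[\eta,1/\eta]$. On the preceding event, $L=uu^\top$ and $V=\widehat vI$ satisfy the conditions of Theorem 1(b). Run that algorithm on fresh records and return $T=u^\top\widehat\theta$. Given any such $\widehat v$, the standardized statistic is within negligible distance of $\mathcal N(0,1)$. Averaging over $\widehat v$ proves the claim. □

### E.3 Proof of Corollary 6

The moment bounds and $\mathbb EWW^\top\succeq K_0^{-1}I$ give an $O(1)$ bound on the population least-squares coefficient. Near $\theta_*$, every directional derivative of $u^\top\psi$ in (4) is bounded by a polynomial in $|Z|$ and finitely many variables $|v^\top W|$ with $\|v\|=O(1)$. Hölder's inequality and dominated convergence give the moment and derivative bounds of Assumptions 1 and 2, with new constants.

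For $\|\omega_1\|\le K_0$ and unit $u$, the Cauchy–Schwarz and Chebyshev inequalities give

$$\mathbb E\big[(u^\top W)^2\mathbf 1\{|W^\top\omega_1|>t\}\big]\le K_0\sqrt{K_4K_2}/t .$$

Choose a constant $t$ that makes this at most $1/(2K_0)$. The logistic Hessian is then at least $\Lambda'(t)I/(2K_0)$ throughout this ball. The Jacobian of (4) is block triangular with bounded blocks. Its diagonal blocks are this Hessian, $\mathbb EWW^\top$ and $1$, so its inverse is bounded.

Appendix E.1, applied separately to the two regressions, gives pilots for $\omega_1$ and $\omega_2$ with error $o(r)$. One mean release of $S$ at these pilots estimates $\phi_*$ with error $o(r)$, because the mean of $S$ is Lipschitz in the coefficients. These bounds fail with negligible probability.

Now apply Appendix E.2 to the coordinate $\phi$, and reject when $\sqrt{n/\widehat v}\,|T|$ exceeds the normal critical value. The total variation bound gives the stated null rejection probability. □
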